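# How Many Rows Identify Rescaled Hyperbolic Functions Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention units in large language models apply a nonlinear function to a vector of scores and divide the result by its sum. Gao, Song and Yin studied this step through the regression problem $\min_x\|u(x)-\langle u(x),\mathbf 1_n\rangle b\|_2$, where $A\in\mathbb R^{n\times d}$ and $u(x)$ is $\exp(Ax)$, $\cosh(Ax)$ or $\sinh(Ax)$.

We ask how many rows $A$ needs for exact solutions to be unique, up to the obvious symmetries, for every $b$. For $\exp$ the answer is $d+1$. For $\sinh$ we prove that it is exactly $\lceil 4d/3\rceil$, and we solve the problem in closed form on an optimal matrix. For $\cosh$ it is $2d-1$ or $2d$: the first value holds for all even $d$, and the second for $d=3,5,9,17,\dots$. For both hyperbolic functions, a Gaussian matrix succeeds almost surely if and only if $n\ge 2d+2$.

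## 1 Introduction

Large language models are built from attention layers [VSP+17]. Each layer turns scores into weights by exponentiating and normalizing. Softmax regression [DLS23] isolates this operation as the problem of fitting $\exp(Ax)/\langle\exp(Ax),\mathbf 1_n\rangle$ to a target. Gao, Song and Yin moved the normalizer onto the target and allowed two more functions.

**Definition 1.1** (Rescaled regression, [GSY25]). Let $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $\sigma\in\{\exp,\cosh,\sinh\}$. Put $u(x):=\sigma(Ax)$ and $\alpha(x):=\langle u(x),\mathbf 1_n\rangle$. The problem is to minimize
$$L_u(x):=0.5\,\|u(x)-\alpha(x)\,b\|_2^2 .$$

Their Newton method for a regularized version of this loss starts near a given optimum, and one analysis serves all three functions. It leaves aside whether $b$ determines the solution at all. This is in doubt because $b$ records only the direction of $u(x)$.

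**Definition 1.2** (Identifying matrix). An *exact solution* is a zero of $L_u$. For $\sinh$ we exclude $x=0$, which is a zero for every $b$. The matrix $A$ is *$\sigma$-identifying* if, for every $b$, any two exact solutions are equal (for $\exp$) or equal up to sign (for $\cosh$ and $\sinh$). Let $N_\sigma(d)$ be the least number of rows of such a matrix.

> *How many rows does it take to make up for the lost normalizer?*

For $\exp$, one extra row is enough. For $\cosh$ and $\sinh$, the best general results we know [Son02, AGA+23] give $N_\sigma(d)\le 2d+2$.

**Our contributions.**

- We determine $N_{\sinh}(d)$. With fewer than $2d$ rows, topology forces inequivalent inputs with proportional outputs. We show that all such inputs can be confined to the set where the normalizer vanishes exactly when $n\ge 4d/3$.
- We show that for $\cosh$ the lost normalizer costs no extra row when $d$ is even, and exactly one when $d=2^k+1\ge3$.
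- We find the exact number of Gaussian rows needed for almost sure identification.

### 1.1 Our Results

**Theorem 1.3** (Main result, informal version of Theorem E.1). For $d\ge2$, the least numbers of rows are as follows.

| $\sigma$ | some $A$ is identifying | almost every $A$ is identifying |
|---|---|---|
| $\exp$ (standard) | $d+1$ | $d+1$ |
| $\sinh$ | $\lceil 4d/3\rceil$ | $2d+2$ |
| $\cosh$, $d$ even | $2d-1$ | $2d+2$ |
| $\cosh$, $d=2^k+1\ge 3$ | $2d$ | $2d+2$ |
| $\cosh$, other odd $d$ | $2d-1$ or $2d$ | $2d+2$ |

The $\sinh$-identifying matrices have positive measure if and only if $n\ge 2d$.

We do not decide between the two values in the last row.

**Roadmap.** Section 2 reviews earlier work, and Section 3 restates the question in terms of collisions. Section 4 explains the ideas, and Section 5 states the two main lemmas. Section 6 gives the optimal $\sinh$ matrix and its solver. Section 7 concludes. The remaining proofs are in the appendix.

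## 2 Related Work

**Attention regression and identifiability.** The papers [LSZ23, DLS23, GSY25] prove local convergence of approximate Newton methods for regularized exponential, softmax and rescaled regression. Work on the identifiability of attention networks [HMK24, Kon26] asks whether the whole input–output function determines the weights. Here only one normalized vector is observed, and we minimize its length.

**Injective nonlinear maps.** Sontag's theorem [Son02] and the finite witness theorem [AGA+23] show that about twice as many generic analytic measurements as parameters suffice. The sufficiency of $2d+2$ generic rows is an instance of this principle, and we claim only its necessity. For a ReLU layer, the minimal injective width is $2d$ [PKL+22].

**Phase retrieval.** If $\alpha(x)$ were known, the $\cosh$ problem would be real phase retrieval, which needs exactly $2d-1$ rows [BCE06]. Our lower bound $2d-1$ is that argument. With arbitrary quadratic forms, $2d-2$ measurements suffice for even $d$, while $2d-1$ are needed for $d=2^k+1\ge 3$ [WX19]. Frick [Fri26] recently attained $2d-2$ with positive definite forms for even $d\ge4$.

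Our $\cosh$ results have the same shape, since a normalized vector of length $2d-1$ carries $2d-2$ numbers. Our measurements, however, come from single linear forms and are not homogeneous, so one matrix must work at every scale. We borrow the use of polynomial multiplication, which goes back to Hopf [Hop40], and the counting of orbits of zeros modulo two, as in the theory of mass partitions [Ram96].

## 3 Preliminaries

**Notation.** Throughout, $d\ge2$ and $[n]=\{1,\dots,n\}$. Scalar functions act entrywise on vectors. The rows of $A$ are $a_1,\dots,a_n$, and $A$ has *full spark* if any $d$ of them are linearly independent. For $J\subseteq[n]$, $s_J$ is the restriction of $s$ to $J$, and $\mathbb R^J$ is the space of vectors supported on $J$. We write $\operatorname{trdeg}_K$ for transcendence degree over a field $K$.

### 3.1 Collisions: Definitions

**Definition 3.1.** Let $\sigma\in\{\cosh,\sinh\}$. A *collision* is a triple $(x,y,\gamma)$ with $x\ne\pm y$, $\gamma\ge1$ and $\sigma(Ax)=\gamma\,\sigma(Ay)$. It is *visible* if $\alpha(x)\neq0$, and *hidden* otherwise.

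### 3.2 Basic Properties

**Fact 3.2.** A matrix of rank less than $d$ is not identifying. If $A$ has rank $d$, then:

- Part 1. $A$ is $\exp$-identifying if and only if $\mathbf 1_n$ is not in its column space.
- Part 2. For $\cosh$ and $\sinh$, $A$ is identifying if and only if it has no visible collision.
- Part 3. $A$ fails to be $\cosh$-identifying if and only if there are $p,q\ne0$ and $c\in[0,1)$ with
$$\tanh\langle a_j,p\rangle\cdot\tanh\langle a_j,q\rangle=c\qquad\text{for all }j\in[n].\tag{1}$$

*Proof.* Every nonzero vector in $\ker A$ is an exact solution for $b=\mathbf 1_n/n$, which gives the first claim. Part 1 holds because $\exp(Ax)$ and $\exp(Ay)$ are proportional exactly when $A(x-y)\in\mathbb R\mathbf 1_n$.

For Part 2, an exact solution has $u(x)\ne0$, and hence $\alpha(x)\neq0$. Two exact solutions for the same $b$ therefore have proportional outputs. The factor can be made at least $1$ by exchanging them and, for $\sinh$, negating one. Conversely, a visible collision gives two exact solutions for $b=u(x)/\alpha(x)$.

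For Part 3, all $\cosh$ collisions are visible. Write $x=p+q$ and $y=p-q$, and use
$$\frac{\cosh(P+Q)}{\cosh(P-Q)}=\frac{1+\tanh P\tanh Q}{1-\tanh P\tanh Q}.\qquad\square$$

## 4 Technique Overview

**Hiding collisions.** If four numbers sum to zero, the sum of their hyperbolic sines factors. The factorization recovers the scale whenever that sum is nonzero. Thus four rows handle three parameters, with every collision hidden. Since $\alpha$ is additive, such blocks can be combined.

**Why $4/3$ is optimal.** Let $r=n-d$. Collisions with $\gamma=2$ are described by $2r$ odd equations in $n$ unknowns, so by Borsuk–Ulam they have at least $n-2r$ degrees of freedom. If all are hidden, each is a constrained critical point of the normalizer. The Lagrange equations separate by coordinate, so the $2r$ multipliers determine the point up to finitely many choices. This suggests $n-2r\le2r$. The proof must also handle singular constraints, and we do so by induction on the support of the multipliers.

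**Double roots for $\cosh$.** We regard $p,q$ as polynomials of degree at most $d-1$ and sample them at close pairs of nodes. In the limit, (1) forces each of them to have degree $d-1$ and only double roots. This is impossible for even $d$.

## 5 Properties of Collisions

**Lemma 5.1** (Informal version of Lemma B.2). If $3n<4d$, every matrix of rank $d$ has visible $\sinh$ collisions arbitrarily close to the origin.

In particular, a norm bound $\|x\|_2\le R$ as in [GSY25] does not restore uniqueness.

**Lemma 5.2** (Informal version of Lemmas C.3 and C.4). Let $n=2d-1$. If $d$ is even, a nonempty open set of matrices has no $\cosh$ collision. If $d=2^k+1\ge3$, every matrix has one.

## 6 Regression Algorithm

### 6.1 An Optimal Matrix

Split the coordinates of $x$ into $\lceil d/3\rceil$ groups of size three, the last possibly smaller. Let $A^\star x$ list, for each group, its coordinates followed by the negative of their sum. Then $A^\star$ has rank $d$ and $d+\lceil d/3\rceil=\lceil4d/3\rceil$ rows. Each *block* of $A^\star x$ sums to zero. In the formulas below, short blocks are padded with zeros to length four.

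For $s\in\mathbb R^4$, define
$$\begin{aligned}h_0(s)&=s_1+s_2+s_3+s_4,& h_1(s)&=s_1+s_2-s_3-s_4,\\ h_2(s)&=s_1-s_2+s_3-s_4,& h_3(s)&=s_1-s_2-s_3+s_4.\end{aligned}$$

**Lemma 6.1.** Suppose that

- $z\in\mathbb R^4$ has sum zero, and $\theta_i:=(z_1+z_{i+1})/2$ for $i\in[3]$;
- $h_i:=h_i(\sinh z)$, and $h_0\ne0$.

Then $h_1h_2h_3\ne0$, and for $\{i,j,k\}=[3]$,
$$h_0=4\sinh\theta_1\sinh\theta_2\sinh\theta_3,\qquad \tanh^2\theta_i=\frac{h_0h_i}{h_jh_k}.$$

*Proof.* We have
$$z=(\theta_1+\theta_2+\theta_3,\ \theta_1-\theta_2-\theta_3,\ -\theta_1+\theta_2-\theta_3,\ -\theta_1-\theta_2+\theta_3).$$
So $s=\sinh z$ satisfies $s_1+s_2=2\sinh\theta_1\cosh(\theta_2+\theta_3)$ and $s_3+s_4=-2\sinh\theta_1\cosh(\theta_2-\theta_3)$. Adding gives the formula for $h_0$, so no $\theta_i$ is zero. Subtracting and using symmetry gives $h_i=4\sinh\theta_i\cosh\theta_j\cosh\theta_k$. The remaining claims follow. $\square$

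This is a hyperbolic analogue of the classical fact that the sides of a cyclic quadrilateral determine its circumradius.

### 6.2 Closed-Form Recovery

**Algorithm 1.** The input is a target $b$ that has an exact solution for $A^\star$ and $\sinh$.

1. Find a block $b_B$ with nonzero sum, and set $h_i\gets h_i(b_B)$.
2. For $\{i,j,k\}=[3]$, set $\vartheta_i\gets\operatorname{artanh}\sqrt{h_0h_i/(h_jh_k)}$.
3. Set $\widehat\alpha\gets4\sinh\vartheta_1\sinh\vartheta_2\sinh\vartheta_3/|h_0|$.
4. Return $\operatorname{arsinh}(\widehat\alpha\, b)$ with the last entry of each unpadded block deleted.

**Lemma 6.2.** If $x$ is any exact solution for $b$, Algorithm 1 returns $x$ or $-x$, using $O(d)$ arithmetic operations and evaluations of elementary functions. In particular, $A^\star$ is $\sinh$-identifying.

*Proof.* We have $\sinh(A^\star x)=\alpha(x)b$ with $\alpha(x)\ne0$. Hence $\langle b,\mathbf 1_n\rangle=1$, and Step 1 succeeds. The ratios in Step 2 are unchanged when $b$ is scaled. Lemma 6.1, applied to block $B$ of $A^\star x$, therefore gives $\vartheta_i=|\theta_i|$ and $\widehat\alpha=|\alpha(x)|$. Thus $\operatorname{arsinh}(\widehat\alpha b)=\pm A^\star x$. $\square$

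The analytic function $\alpha$ is nonzero at $(1,1,0,\dots,0)$. So almost every $x$ is the exact solution for some $b$.

## 7 Conclusion

The three functions share a local convergence theory, but they need about $d$, $4d/3$ and $2d$ rows for uniqueness. Our results concern exact data. The saving for $\sinh$ also requires exact structure in $A$, since it occurs only on a null set of matrices. The value of $N_{\cosh}(d)$ remains open, by one row, for odd $d$ with $d-1$ not a power of two. The first such case is $d=7$.

# Appendix

**Roadmap.** Appendix A states three standard tools. Appendix B proves the $\sinh$ lower bound, Appendix C treats $\cosh$, and Appendix D treats random matrices. Appendix E assembles the main theorem.

## A Preliminaries

**Fact A.1** (Borsuk–Ulam). An odd continuous map $S^k\to\mathbb R^l$ with $l\le k$ has a zero.

**Fact A.2** (Lagrange multipliers). If a $C^1$ function $F_0$ has a local maximum on the common zero set of $C^1$ functions $F_1,\dots,F_l$, then $\nabla F_0,\dots,\nabla F_l$ are linearly dependent there.

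**Fact A.3** (Parametric transversality, [GP74]). Let $X$ be a manifold, and let $0$ be a regular value of a smooth map $\Psi:\mathbb R^k\times X\to\mathbb R^l$. Then $0$ is a regular value of $\Psi(w,\cdot)$ for almost every $w$. If $\dim X<l$, this means that $\Psi(w,\cdot)$ has no zero.

## B Hyperbolic Sine: Lower Bound

In this section $A$ has rank $d$ and column space $V$, and $r:=n-d$. Let $K$ be the countable field generated by the entries of $A$. Define
$$f(t):=\operatorname{arsinh}t,\qquad g(t):=\operatorname{arsinh}2t,\qquad Z:=\{s\in\mathbb R^n: f(s)\in V,\ g(s)\in V\}.$$
A nonzero $s\in Z$ gives a collision $(x,y,2)$ through $Ax=g(s)$ and $Ay=f(s)$. It is visible exactly when $\langle s,\mathbf 1_n\rangle\ne0$.

### B.1 Hidden Collisions Have Few Degrees of Freedom

**Lemma B.1.** Suppose that

- $U\subseteq\mathbb R^n$ is open;
- $\langle s,\mathbf 1_n\rangle=0$ for all $s\in Z\cap U$.

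Then $\operatorname{trdeg}_K K(s)\le2r$ for all $s\in Z\cap U$.

*Proof.* Fix $s\in Z\cap U$. For $J\subseteq[n]$, put $\rho(J):=\dim(V^\perp\cap\mathbb R^J)$. Call $J$ *good* if $\operatorname{trdeg}_KK(s_J)\le2\rho(J)$. The empty set is good, and $\rho([n])=r$. So it suffices to enlarge any good set $J\ne[n]$.

**Step 1. Multipliers.** Let $I:=[n]\setminus J$, and let $W$ be the coordinate projection of $V^\perp$ to $\mathbb R^I$. For $t\in\mathbb R^I$, the vector $(s_J,t)$ lies in $Z$ exactly when
$$\langle w,f(t)-f(s_I)\rangle=\langle w,g(t)-g(s_I)\rangle=0$$
for all $w$ in a basis of $W$. On this set, $\sum_{j\in I}t_j$ is constant near $s_I$. By Fact A.2 there are $\nu\in\{0,1\}$ and $\lambda,\mu\in W$, not all zero, with
$$\nu=\frac{\lambda_j}{\sqrt{1+s_j^2}}+\frac{2\mu_j}{\sqrt{1+4s_j^2}}\qquad\text{for all }j\in I.\tag{2}$$
Let $I':=\{j\in I:(\lambda_j,\mu_j)\ne(0,0)\}$. This set is nonempty, since otherwise (2) would also give $\nu=0$.

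**Step 2. Counting the multipliers.** Both $\lambda$ and $\mu$ lie in $W\cap\mathbb R^{I'}$. This space is the image of $V^\perp\cap\mathbb R^{J\cup I'}$ under a projection with kernel $V^\perp\cap\mathbb R^J$. It has a basis with entries in $K$. Hence
$$\operatorname{trdeg}_KK(\lambda,\mu)\le2\rho(J\cup I')-2\rho(J).\tag{3}$$

**Step 3. Recovering the coordinates.** The functions $1$, $(1+t^2)^{-1/2}$ and $(1+4t^2)^{-1/2}$ are linearly independent: the last two vanish at infinity and have a nonconstant ratio. So for $j\in I'$, each factor of
$$\prod_{\varepsilon,\varepsilon'\in\{\pm1\}}\Big(\nu+\frac{\varepsilon\lambda_j}{\sqrt{1+t^2}}+\frac{2\varepsilon'\mu_j}{\sqrt{1+4t^2}}\Big)$$
is an analytic function on $\mathbb R$ that is not identically zero. The product is therefore a nonzero rational function with coefficients in $K(\lambda,\mu)$. By (2) it vanishes at $s_j$. Thus $s_j$ is algebraic over $K(\lambda,\mu)$.

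Together with (3) and the goodness of $J$, this shows that $J\cup I'$ is good. $\square$

### B.2 Existence of a Visible Collision

**Lemma B.2.** If $3n<4d$, then for every $R>0$ there is a visible collision with $\|x\|_2,\|y\|_2\le R$.

*Proof.* Suppose not. Since $x,y\to0$ as $s\to0$, the hypothesis of Lemma B.1 holds on an open ball $U$ about the origin.

Choose $T\in\mathbb R^{2r\times n}$ and a positive $\tau$ smaller than the radius of $U$, so that $\tau$ and the entries of $T$ are algebraically independent over $K$. This is possible because $K$ is countable. Let $\Pi\in\mathbb R^{r\times n}$ have kernel $V$.

The inequality $3n<4d$ says that $4r\le n-1$. By Fact A.1, the odd map
$$s\mapsto(\Pi f(s),\ \Pi g(s),\ Ts)\in\mathbb R^{4r}$$
has a zero on the sphere $\|s\|_2=\tau$. This zero lies in $Z\cap U$.

The number $\tau$ is algebraic over $K(s)$. Since $s\ne0$ and $Ts=0$, each row of $T$ satisfies a nontrivial linear equation over $K(s)$. Hence
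$$2rn+1=\operatorname{trdeg}_KK(T,\tau)\le\operatorname{trdeg}_KK(s)+2r(n-1)\le2rn,$$
where the last step is Lemma B.1. This is a contradiction. $\square$

**Remark B.3.** Oddness alone does not give this bound. If $\sinh$ is replaced by the inverse function of $t+t^3$, the independence in Step 3 fails, and $d+1$ rows with $V=\mathbf 1_n^\perp$ hide every collision. Indeed, $\sum_j(s_j+s_j^3)=\sum_j(\gamma s_j+\gamma^3s_j^3)=0$ with $\gamma>1$ implies $\sum_js_j=0$.

## C Hyperbolic Cosine: Upper and Lower Bounds

Put $m:=d-1$. We identify $\mathbb R^d$ with the polynomials of degree at most $m$ through their coefficients.

### C.1 Bounds for Every Dimension

**Lemma C.1.** $2d-1\le N_{\cosh}(d)\le2d$.

*Proof.* If $n\le2d-2$, split the rows into two sets of size at most $d-1$. Choose $p\ne0$ orthogonal to the first and $q\ne0$ orthogonal to the second. Then (1) holds with $c=0$.

For the upper bound, take $2d-1$ rows of full spark and append $2a_1$. A solution of (1) with $c=0$ would make $p$ or $q$ orthogonal to $d$ independent rows. If $c>0$, the product in (1) is strictly larger for $2a_1$ than for $a_1$. So (1) has no solution. $\square$

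### C.2 Even Dimensions

For $c\in(0,1)$, let $\Gamma_c:=\{(P,Q):\tanh P\tanh Q=c\}$. This curve has one branch in the positive quadrant and one in the negative quadrant. Each branch is the graph of a strictly decreasing function. On the whole curve, $|P|$ strictly decreases as $|Q|$ increases.

**Lemma C.2.** If $(P_0,Q_0),(P,Q)\in\Gamma_c$ and $|Q|\ge2|Q_0|$, then the slope at $(P,Q)$ satisfies $|dP/dQ|\le2|P_0|/|Q|$.

*Proof.* We may take $P,Q>0$. Put $\tau:=\tanh(Q/2)$. Since $c<\tanh|Q_0|\le\tau$, we have $\tanh P<\tau/\tanh Q=(1+\tau^2)/2$. Hence
$$\cosh^2P\le\frac1{1-\tanh P}\le\frac2{1-\tau^2}\le2\cosh Q.$$
Implicit differentiation gives
$$\Big|\frac{dP}{dQ}\Big|=\frac{\tanh P\cosh^2P}{\sinh Q\cosh Q}\le\frac{2P}{Q}\le\frac{2|P_0|}Q.\qquad\square$$

**Lemma C.3.** Suppose that

- $d$ is even, and $\Lambda$ is sufficiently large in terms of $d$;
- $A_\Lambda$ is the matrix whose $2m+1$ rows are the functionals
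$$p\mapsto p(0),\qquad p\mapsto\Lambda\,p(k),\qquad p\mapsto\Lambda\,p(k+\Lambda^{-2})\qquad(k\in[m]);$$
- $A$ has full spark, and each of its rows is within distance $\Lambda^{-2}$ of the corresponding row of $A_\Lambda$.

Then $A$ is $\cosh$-identifying. These matrices include a neighborhood of $A_\Lambda$.

*Proof.* The nodes are distinct, so $A_\Lambda$ has full spark. This gives the last claim.

Suppose that (1) has solutions $(p,q,c)$ for such matrices along a sequence $\Lambda\to\infty$. Full spark gives $c>0$, as in Lemma C.1. Pass to a subsequence on which $p/\|p\|_2\to\widehat p$ and $q/\|q\|_2\to\widehat q$. Let $P_0,P_k,\widetilde P_k$ be the values of the rows of $A$ on $p$, in the order above. Then
$$\frac{P_0}{\|p\|_2}\to\widehat p(0),\qquad \frac{P_k}{\Lambda\|p\|_2}\to\widehat p(k),\qquad \frac{\Lambda(\widetilde P_k-P_k)}{\|p\|_2}\to\widehat p\,'(k).\tag{4}$$
The same holds for the values $Q_0,Q_k,\widetilde Q_k$ on $q$. The pair of values of each row lies on $\Gamma_c$.

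**Step 1. The product $\widehat p\,\widehat q$ vanishes to second order at each $k\in[m]$.** This is clear if both factors vanish at $k$. Otherwise assume, by symmetry, that $\widehat q(k)\ne0$.

By (4), every $Q$ between $Q_k$ and $\widetilde Q_k$ has modulus of order $\Lambda\|q\|_2$, which eventually exceeds $2|Q_0|$. Hence $|P_k|\le|P_0|=O(\|p\|_2)$, and so $\widehat p(k)=0$. By Lemma C.2, which is uniform in $c$,
$$|\widetilde P_k-P_k|=O\Big(\frac{\|p\|_2}{\Lambda\|q\|_2}\Big)\cdot|\widetilde Q_k-Q_k|=O(\Lambda^{-2}\|p\|_2).$$
So $\widehat p\,'(k)=0$ as well.

**Step 2. There is a common simple root.** The product is nonzero and has degree at most $2m$. Therefore
$$\widehat p(t)\,\widehat q(t)=C\prod_{k=1}^m(t-k)^2,\qquad C\neq0,$$
and both factors have degree exactly $m$. Since $P_0Q_0>0$, we have $C>0$. Since $m$ is odd, some $k$ is a simple root of $\widehat p$, and hence of $\widehat q$. At this root,
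$$\widehat p\,'(k)\,\widehat q\,'(k)=C\prod_{j\ne k}(k-j)^2>0.$$

**Step 3. Contradiction.** By (4), eventually $(\widetilde P_k-P_k)(\widetilde Q_k-Q_k)>0$. Each branch of $\Gamma_c$ is decreasing, so $(P_k,Q_k)$ and $(\widetilde P_k,\widetilde Q_k)$ lie on opposite branches. Thus
$$|P_k|\le|\widetilde P_k-P_k|=o(\|p\|_2).$$
As $\widehat p(0)\ne0$, this gives $|P_k|<|P_0|$ for large $\Lambda$. In the same way $|Q_k|<|Q_0|$. Two points of $\Gamma_c$ cannot satisfy both inequalities. $\square$

### C.3 Dimensions $2^k+1$

**Lemma C.4.** If $m=2^k\ge2$ and $n=2m+1$, then (1) has a solution for every $A$.

*Proof.* Let $X:=S^m\times S^m$ and $\Delta:=\{(p,q)\in X:q=\pm p\}$. The two sign changes and the exchange of $p$ and $q$ generate a group of order $8$, which acts freely on $X\setminus\Delta$. Define $G_0,G_1:X\to\mathbb R^{2m}$ by
$$\begin{aligned}G_0(p,q)_j&=p(j)\,q(j),\\ G_1(p,q)_j&=\tanh\langle a_j,p\rangle\tanh\langle a_j,q\rangle-\tanh\langle a_n,p\rangle\tanh\langle a_n,q\rangle.\end{aligned}$$
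A zero of $G_1$ solves (1), after negating $q$ if necessary. Suppose there is none.

At a zero of $G_0$, the polynomial $p$ vanishes on $m$ points of $[2m]$, and $q$ vanishes on the other $m$. So $G_0$ has $4\binom{2m}m$ zeros, none on $\Delta$. They are regular. Indeed, if $(\dot p,\dot q)$ is in the kernel of the derivative, then $\dot p$ vanishes at the roots of $p$ and $\dot q$ at those of $q$. They are thus multiples of $p$ and $q$, and tangency to the spheres makes them zero.

For symmetric matrices $M_1,\dots,M_{2m}$ and $t\in[0,1]$, put
$$H(t,p,q)_j:=(1-t)\,G_0(p,q)_j+t\,G_1(p,q)_j+t(1-t)\,p^\top M_jq .$$
For $0<t<1$, the derivative in $(M_j)_j$ is onto, because $pq^\top+qp^\top\neq0$. Apply Fact A.3 on $(0,1)\times X$, and also on $(0,1)\times\Delta$, which has dimension $m+1<2m$. For suitable $M_j$, the set $H^{-1}(0)$ is then a compact $1$-manifold that avoids $[0,1]\times\Delta$ and has boundary $\{0\}\times G_0^{-1}(0)$.

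The map $H$ is symmetric in $p,q$ and odd in each, so the group acts freely on this manifold. The quotient is a compact $1$-manifold with $\frac12\binom{2m}m=\binom{2m-1}{m-1}$ boundary points. This number is odd by Lucas's theorem, since all binary digits of $2m-1$ equal $1$. But a compact $1$-manifold has an even number of boundary points. $\square$

## D Random Matrices

### D.1 The Almost Sure Threshold

**Lemma D.1.** Let $\sigma\in\{\cosh,\sinh\}$.

- Part 1. If $n>d$, then for almost every $A$, every collision has $x,y$ linearly independent.
- Part 2. If $n\ge2d+2$, almost every $A$ has no collision.
- Part 3. If $n\le2d+1$, a nonempty open set of matrices is not identifying.

*Proof.* **Proof of Part 1.** We may assume that $A$ has rank $d$. If $x,y$ are dependent, then after possibly exchanging them, $y=\kappa x$ with $x\neq0$ and $|\kappa|<1$. For $\sinh$ we also have $\kappa\ne0$.

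The even function $\sigma(\kappa t)/\sigma(t)$ is strictly monotone for $t>0$, because $t\tanh t$ and $t\coth t$ are strictly increasing. So the nonzero entries of $Ax$ have a common modulus. The column space then contains a nonzero vector of $\{0,\pm1\}^n$. For $n>d$, this happens only on a null set.

**Proof of Part 2.** Full spark excludes $\gamma=1$. For independent $x,y$ and $\gamma>1$, put $\Psi(A;x,y,\gamma):=\sigma(Ax)-\gamma\sigma(Ay)$. The gradient of $\Psi_j$ in $a_j$ is
$$\sigma'(\langle a_j,x\rangle)\,x-\gamma\,\sigma'(\langle a_j,y\rangle)\,y.$$
It vanishes only if $\sigma=\cosh$ and both inner products are zero, in which case $\Psi_j=1-\gamma\ne0$. So $0$ is a regular value of $\Psi$. Since $(x,y,\gamma)$ has $2d+1<n$ coordinates, Fact A.3 and Part 1 give the claim.

**Proof of Part 3.** Take $(x,y,\gamma)=(e_1,e_2,2)$. For $t>1$, let $f(t)>0$ satisfy $\sigma(f(t))=t$, and put $g(t):=f(2t)$. Every row of the form $a=(g(t),f(t),w)$, with $w\in\mathbb R^{d-2}$, satisfies the collision equation. The gradient of that equation in $(x,y,\gamma)$ is $(\beta_1a,-2\beta_2a,-t)$, where
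$$\beta_1=\sqrt{4t^2+\eta},\qquad\beta_2=\sqrt{t^2+\eta},$$
with $\eta=1$ for $\sinh$ and $\eta=-1$ for $\cosh$.

We claim that these gradients span $\mathbb R^{2d+1}$. Suppose that $\beta_1\langle\mu,a\rangle+\beta_2\langle\lambda,a\rangle+\nu t=0$ for all $t$ and $w$. Since $\beta_1/\beta_2$ is not constant, $\mu_i=\lambda_i=0$ for $i\ge3$.

For large $t$, the functions $f-\log t$, $g-\log t$, $\beta_1/t$ and $\beta_2/t$ are convergent power series in $1/t$. So the coefficient of $\log t$ in the relation must vanish, which gives $\mu_2=-\mu_1$ and $\lambda_2=-\lambda_1$. What remains is
$$(\mu_1\beta_1+\lambda_1\beta_2)(g-f)=-\nu t .$$
If $(\mu_1,\lambda_1)\ne0$, then $g-f$ is an algebraic function. But $e^{g-f}=(2t+\beta_1)/(t+\beta_2)$ is algebraic and nonconstant, whereas the exponential of a nonconstant algebraic function is transcendental. Hence all coefficients vanish, proving the claim.

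Choose $2d+1$ such rows with independent gradients. By the implicit function theorem, every nearby matrix has a collision in which all entries of $\sigma(Ax)$ are positive. This collision is visible, and it stays visible when rows are deleted. $\square$

### D.2 The Positive Probability Threshold for $\sinh$

**Lemma D.2.** Let $\sigma=\sinh$.

- Part 1. If $n\le2d-1$, almost every $A$ is not identifying.
- Part 2. If $n\ge2d$, a nonempty open set of matrices has no collision.

*Proof.* **Proof of Part 1.** Fact 3.2 and Lemma B.2 cover $n\le d$. So let $r=n-d$ satisfy $1\le r\le d-1$, and let $A$ have rank $d$. Let $S$ be the unit sphere in the first $r+1$ coordinates of $\mathbb R^d$. With $\Pi$ as in Lemma B.2, Fact A.1 gives a zero of $y\mapsto\Pi\operatorname{arsinh}(2\sinh(Ay))$ on $S$. This yields a collision $(x,y,2)$ with $y\in S$.

For independent $x,y$, the map
$$(A;x,y)\mapsto\big(\sinh(Ax)-2\sinh(Ay),\ \langle\sinh(Ax),\mathbf 1_n\rangle\big)\in\mathbb R^{n+1}$$
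is a submersion, since $Ax$ and $Ay$ can be varied independently through $A$. The pairs $(x,y)\in\mathbb R^d\times S$ form a manifold of dimension $n$. By Fact A.3 and Part 1 of Lemma D.1, the collision is visible for almost every $A$.

**Proof of Part 2.** Appending rows creates no collision, and neither does an invertible change of variables. So it suffices to treat $A=\binom{I_d}{M}$, where $M=2I_d+E$ and the largest absolute row sum of $E$ is $\epsilon<1/26$.

A collision has $\gamma>1$, $y\ne0$ and $\Phi(My)=M\Phi(y)$, where $\Phi(t):=\operatorname{arsinh}(\gamma\sinh t)$. For $t>0$, writing $s=\sinh t$,
$$\omega(t):=-\frac{\Phi''(t)}t=\gamma(\gamma^2-1)\cdot\frac{\tanh t}{t}\cdot\sqrt{\frac{1+s^2}{1+\gamma^2s^2}}\cdot\frac1{1+\gamma^2s^2}.$$
So $\omega$ is positive and decreasing.

After negating $y$ if needed, let $y_k=\zeta:=\|y\|_\infty$. Put $\psi(t):=\Phi(t)-\Phi'(3\zeta)t$. This function is odd, and it is increasing and concave on $[0,3\zeta]$. In particular, $0\le\psi'\le\psi(\zeta)/\zeta$ on $[\zeta,3\zeta]$. It also satisfies $\psi(My)=M\psi(y)$, and the $k$-th coordinate of this equation gives
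$$2\psi(\zeta)-\psi(2\zeta)=\big[\psi(2\zeta+(Ey)_k)-\psi(2\zeta)\big]-(E\psi(y))_k\le2\epsilon\,\psi(\zeta).\tag{5}$$

On the other hand, let
$$D:=\int_0^\zeta(\Phi'(t)-\Phi'(\zeta))\,dt=\int_0^\zeta t^2\omega(t)\,dt\ge\zeta^3\omega(\zeta)/3.$$
Then $2\psi(\zeta)-\psi(2\zeta)=\int_0^\zeta(\Phi'(t)-\Phi'(t+\zeta))\,dt\ge D$. Also,
$$\psi(\zeta)=D+\zeta\int_\zeta^{3\zeta}t\,\omega(t)\,dt\le D+4\zeta^3\omega(\zeta)\le13D.$$
So (5) gives $D\le26\epsilon D$, a contradiction. $\square$

## E Main Result

**Theorem E.1** (Formal version of Theorem 1.3). Let $d\ge2$. Let $\pi_\sigma(n)$ be the probability that an $n\times d$ matrix with independent standard Gaussian entries is $\sigma$-identifying.

- Part 1. $N_{\exp}(d)=d+1$, and $\pi_{\exp}(n)=1$ for $n\ge d+1$.
- Part 2. $N_{\sinh}(d)=\lceil4d/3\rceil$.
- Part 3. $N_{\cosh}(d)\in\{2d-1,2d\}$. It equals $2d-1$ if $d$ is even, and $2d$ if $d=2^k+1$ with $k\ge1$.
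- Part 4. For $\sigma\in\{\cosh,\sinh\}$, $\pi_\sigma(n)=1$ if and only if $n\ge2d+2$.
- Part 5. $\pi_{\sinh}(n)>0$ if and only if $n\ge2d$. For even $d$, $\pi_{\cosh}(n)>0$ if and only if $n\ge2d-1$.

*Proof.* We use Fact 3.2 throughout, and Part 1 is immediate from it. Part 2 combines Lemmas 6.2 and B.2. Part 3 combines Lemmas C.1, C.3 and C.4. Gaussian and Lebesgue measure have the same null sets, so Part 4 follows from Lemma D.1. Part 5 follows from Lemmas D.2, C.1 and C.3, since appending rows creates no collision. $\square$
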